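\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Robust goal-reaching with many risks: when digital options and single layers remain optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We maximize the worst-case probability of reaching a goal when only the marginal distributions of the risks are known. With three or more risks, evaluating a given decision is an intractable Fr\'echet problem in general. We show that the best decision can nevertheless be identified. For an insurer with any number of lines and one background risk, all with arbitrary distributions, one reinsurance layer per line is optimal under a bound on the distortion premiums of the tails. For expected value premiums with loading $\varrho$, it suffices that the optimal failure probability be below $1/(2(1+\varrho))$, and the constant is sharp. For an investor with a random goal and a background risk, again with arbitrary distributions, a digital option is optimal if the budget is at most twice a quantile benchmark. This factor is also sharp. With further background risks no factor above one suffices, but digital options remain optimal at high confidence levels under a tail condition met by the usual finite-mean models. Under conditions of the first two kinds we also solve the joint investment and reinsurance problem.

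\bigskip
\noindent{\bf Keywords:} Background risk; Dependence uncertainty; Fr\'echet problem; Goal-reaching; Optimal reinsurance; Value-at-Risk
\end{abstract}

\section{Introduction}

A pension fund must cover its liabilities, and an insurer must stay solvent with a prescribed probability. Both are goal-reaching problems, and their classical solutions are simple. An investor in a complete market should buy a digital option \citep{Kulldorff,Browne,HZ}. An insurer restricted to incentive-compatible contracts should cede a single layer of its loss. In practice, however, the goal is itself uncertain, the insurer writes many lines, and some risks cannot be traded at all. The dependence between these risks is much harder to estimate than their marginal distributions \citep{EPR}.

\citet{CXZ} add one background risk with unknown dependence to the two classical problems. They find that the digital option and the single layer are still optimal, with different parameters, and they leave the case of a random goal open. Their finding suggests a general principle, namely that dependence uncertainty does not change the form of an optimal goal-reaching decision. The present paper examines how far this principle extends.

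The obstacle is the inner problem. The largest possible value of $\PP(Z_1+\dots+Z_k>w)$ with given marginals is known for $k=2$ \citep{Makarov,Rusch}, and the analysis of \citet{CXZ} rests on that formula. For $k\geq3$ the discrete problem is NP-complete \citep{CY}, and exact formulas need special marginals, such as those with monotone tail densities \citep{BLLW}. Assuming such marginals does not remove the difficulty, because the distribution of a payoff or of a retained loss is a decision variable.

The literature on multi-line reinsurance reflects this. \citet{FHLX} prove that layers minimize the worst-case Value-at-Risk (VaR) of two lines. For more lines they assume convex or concave tail distribution functions and restrict the contracts to be convex or concave, which excludes a general layer. \citet{BHLW} need restrictions of the same kind for Pareto-optimal contracts. \citet{FX} treat one insurable loss and a background risk under concave utility, where a single dependence structure is worst for all contracts.

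We do not evaluate the worst case of a general decision. We bound it from below by the worst case of an affordable simple decision. This gives the following results.

\begin{enumerate}
\item \emph{Many insurance lines} (Theorem \ref{thm:re}). Take any number of lines and one background risk, with arbitrary marginals, and allow all incentive-compatible contracts. If the distortion premiums satisfy a bound at the relevant tail probability, one layer per line is optimal. The optimal value is that of a finite-dimensional problem which divides the failure probability among the risks. Under expected value premiums, this solves the worst-case VaR problem at the $99.5\%$ level whenever premiums are less than $100$ times expected claims.

\item \emph{A random goal and several background risks} (Theorem \ref{thm:port}). With a random goal and one background risk, both arbitrary, a digital option is optimal if the budget is at most twice a quantile benchmark. With any number of background risks, it is optimal for all large budgets if $y\,\PP(Y>y)$ eventually decreases for each risk $Y$.

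\item \emph{Investment and reinsurance together} (Theorem \ref{thm:joint}). With a constant goal, any number of lines and one background risk, a digital option combined with layers is optimal under a premium bound and a budget bound of the above kinds.

\item \emph{Limits of the principle} (Propositions \ref{prop:port} and \ref{prop:re}). The factor two in the budget bound is sharp. So is the constant in the premium bound, for expected value premiums with a background risk. Without a tail condition, digital options can fail once the investor faces three uncontrolled risks, even if they are almost deterministic. Single layers can fail once the insurer faces two, however small the failure probability.
\end{enumerate}

Two tools may be of independent use. The first is a lower bound for the three-marginal Fr\'echet problem (Lemma \ref{lem:three}). The second is one coupling of the insurance lines that is bad enough at all high confidence levels simultaneously (Lemma \ref{lem:agg}). It adapts the slot rounding of \citet{ST} from scheduling theory; see also \citet{BCKM}. In our notation, its first slot is the maximally dependent arrangement of \citet{LR}, recently studied by \citet{LSW}.

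Section \ref{sec:port} treats portfolio selection. Section \ref{sec:re} treats reinsurance and the joint problem, and Section \ref{sec:con} concludes. The appendix contains the results on Fr\'echet problems and a combinatorial construction.

\subsubsection*{Notation}
The words increasing and decreasing are used in the weak sense, and $U$ is uniform on $(0,1)$. For a real random variable $Z$ put
\[q_Z(u)=\inf\{z:\PP(Z>z)\leq u\},\qquad u\in[0,1).\]
This is the VaR of $Z$ at level $1-u$, and $q_Z(0)$ may be infinite. The function $q_Z$ is decreasing and right continuous, hence lower semicontinuous. We have $q_Z(u)\leq z$ if and only if $\PP(Z>z)\leq u$. For $\beta\in(0,1]$, the \emph{$\beta$-tail} of $Z$ is the law of $q_Z(\beta U)$. Multiplied by $\beta$, it is dominated as a measure by the law of $Z$. Finally,
\[\Phi(Z_1,\dots,Z_k;w)=\sup\PP(Z_1+\dots+Z_k>w),\]
where the supremum is over all couplings, that is, all joint laws with the given marginals. The probability space is assumed rich enough to carry the couplings we use.

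\section{Portfolio selection}\label{sec:port}

\subsection{Model setting}
We use the complete market of \citet{HZ} and \citet{CXZ}. It has a pricing kernel $\rho>0$, which we assume integrable and atomless. A market payoff $X\geq0$ can be financed from the initial wealth $x_0>0$ if and only if $\EE[\rho X]\leq x_0$.

The investor must cover $Y_1+\dots+Y_m$. One summand is the goal, which may be random, and the others are background risks. A constant goal can be absorbed into another summand. The laws of the $Y_i$ are known, but their dependence on each other and on the market is not. Maximizing the worst-case probability of success amounts to
\begin{equation}\label{P}
\min\ \Psi(X):=\Phi(-X,Y_1,\dots,Y_m;0)\quad\text{subject to}\quad X\geq0,\ \ \EE[\rho X]\leq x_0 .
\end{equation}
\citet{CXZ} solve the case $m=1$ with $Y_1$ continuously distributed. The case they leave open, a random goal and one background risk, is $m=2$.

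A \emph{digital option} is a payoff $\kappa\one_A$. For $r\in[0,1]$ let
\[A_r=\{F_\rho(\rho)\leq1-r\},\qquad c(r)=\EE[\rho\one_{A_r}]=\int_r^1F_\rho^{-1}(1-s)\dd s .\]
The function $c$ is continuous, convex and strictly decreasing, with $c(1)=0$. By the Neyman--Pearson lemma, $\EE[\rho\varphi]\geq c(1-\EE\varphi)$ whenever $0\leq\varphi\leq1$. Write $Q_X(s)=-q_{-X}(s)$ for the right-continuous quantile function of $X$. Taking $\varphi=\min\{1,X/\kappa\}$ with $\kappa>0$, and then $\varphi=\one_{\{X\geq Q_X(s)\}}$, gives
\begin{equation}\label{NP}
\kappa\,c\big(\EE(1-X/\kappa)_+\big)\leq\EE[\rho X],\qquad Q_X(s)\,c(s)\leq\EE[\rho X].
\end{equation}

Put $q_i=q_{Y_i}$, $p(\kappa)=\Phi(Y_1,\dots,Y_m;\kappa)$ and
\begin{equation}\label{alphaP}
\alpha^*=\inf_{r\in[0,1)}\big\{r+p\big(x_0/c(r)\big)\big\}.
\end{equation}
The function $p$ is decreasing and lower semicontinuous. So if $\alpha^*<1$, the infimum is attained at some $r^*$. The digital option
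\begin{equation}\label{Xstar}
X^*=\frac{x_0}{c(r^*)}\one_{A_{r^*}}
\end{equation}
is then feasible, and $\Psi(X^*)\leq\alpha^*$ by the union bound. For $m=2$, Lemma \ref{lem:basic}(iv) turns \eqref{alphaP} into
\begin{equation}\label{alpha2}
\alpha^*=\min\big\{r+u_1+u_2:\ c(r)\big(q_1(u_1)+q_2(u_2)\big)\leq x_0\big\},
\end{equation}
with all variables in $[0,1)$. The question is whether some other payoff does better than $\alpha^*$.

\subsection{Optimal solutions}
The following inequality compares a general payoff with the digital options of the same or lower price.

\begin{lemma}\label{lem:three}
Let $m=2$. Suppose that $Y_1\geq t_1$, $Y_2\geq t_2$, $b:=t_1+t_2>0$ and $0\leq X\leq2b$. Then
\[\Psi(X)\ \geq\ J:=\inf_{y_1\geq t_1,\,y_2\geq t_2}\Big\{\PP(Y_1>y_1)+\PP(Y_2>y_2)+\EE\Big(1-\frac{X}{y_1+y_2}\Big)_+\Big\}.\]
\end{lemma}

\begin{proof}
We use the duality theorem of \citet{Kellerer}. For a bounded Borel function on a finite product of Polish spaces, the supremum of its integral over couplings equals the infimum of the integrals of the sums of integrable one-variable functions that dominate it pointwise. It therefore suffices to prove
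\begin{equation}\label{dual}
\EE f_0(X)+\EE f_1(Y_1)+\EE f_2(Y_2)\geq J
\end{equation}
whenever $f_0(x)+f_1(y_1)+f_2(y_2)\geq\one_{\{x<y_1+y_2\}}$ on $[0,2b]\times[t_1,\infty)\times[t_2,\infty)$.

\emph{Step 1: normalization.} Letting $y_1,y_2\to\infty$ shows that $J\leq1$. Put $\delta_0=\sum_i\inf f_i\geq0$. If $\delta_0\geq1$, then \eqref{dual} is clear. Otherwise the functions $(f_i-\inf f_i)/(1-\delta_0)$ satisfy the same pointwise inequality, and \eqref{dual} for them implies \eqref{dual} for the $f_i$. So we assume $\inf f_i=0$ for $i=0,1,2$.

\emph{Step 2: random thresholds.} For $i=1,2$ and $u\in(0,1)$ define
\[y_i(u)=\sup\{y\geq t_i:f_i(y)<u\},\qquad \kappa(u)=y_1(u)+y_2(1-u).\]
The functions $y_i$ are increasing. Since $u>f_i(y)$ implies $y_i(u)\geq y$, Fubini's theorem gives
\begin{equation}\label{thr}
\int_0^1\PP\big(Y_i>y_i(u)\big)\dd u\leq\EE f_i(Y_i).
\end{equation}
If $\kappa(u)>2b$, there are points with $y_1+y_2>2b$ and $f_1(y_1)+f_2(y_2)<1$. This contradicts $\inf f_0=0$. Hence $b\leq\kappa(u)\leq2b$. In the same way, for $x\in[0,2b]$,
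\begin{equation}\label{conv}
y_1(u)+y_2(u')\leq x\qquad\text{whenever } u+u'\leq1-f_0(x).
\end{equation}

\emph{Step 3.} We claim that, for every $x\in[0,2b]$,
\begin{equation}\label{claim}
\int_0^1\big(1-x/\kappa(u)\big)_+\dd u\leq\delta:=f_0(x).
\end{equation}
This is clear if $\delta\geq1$, and it follows from \eqref{conv} if $\delta=0$. Let $0<\delta<1$. Then $x\geq b$ by \eqref{conv}. Fix $s\in(0,\delta)$ and let $u_j=s+j\delta$, $j=0,\dots,l$, be the terms of this progression that lie in $(0,1)$. For $1\leq j\leq l$, \eqref{conv} gives $y_1(u_{j-1})+y_2(1-u_j)\leq x$, so
\[\kappa(u_j)-x\leq y_1(u_j)-y_1(u_{j-1}).\]
If $l\geq1$, the case $j=l$ also gives $y_1(u_{l-1})\leq x-t_2$. Telescoping, we obtain
\[\sum_{j=1}^{l-1}\big(\kappa(u_j)-x\big)_+\leq x-t_2-t_1=x-b.\]
For these interior indices we use $(1-x/\kappa)_+\leq(\kappa-x)_+/x$. For $j=0$ and $j=l$ we use $\kappa\leq2b$. The result is
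\[\sum_{j=0}^l\Big(1-\frac x{\kappa(u_j)}\Big)_+\leq\frac{x-b}x+2\Big(1-\frac x{2b}\Big)=3-\frac bx-\frac xb\leq1 .\]
Integrating over $s\in(0,\delta)$ proves \eqref{claim}.

By \eqref{thr} and \eqref{claim}, the left side of \eqref{dual} is at least the average over $u$ of the expression defining $J$, evaluated at $(y_1(u),y_2(1-u))$. This average is at least $J$.
\end{proof}

Only the tails matter, so the boundedness assumptions can be removed.

\begin{lemma}\label{lem:two}
Let $m=2$, $\beta\in(0,1)$ and $b=q_1(\beta-)+q_2(\beta-)>0$. Suppose that $X\geq0$, $\EE[\rho X]\leq2b\,c(\beta)$ and $\Psi(X)<\beta$. Then there are $r,u_1,u_2\geq0$ with
\[r+u_1+u_2<\beta,\qquad c(r)\big(q_1(u_1)+q_2(u_2)\big)\leq\EE[\rho X].\]
\end{lemma}

\begin{proof}
Put $t_i=q_i(\beta-)$. By \eqref{NP}, $Q_X\leq2b$ on $(0,\beta)$. Replacing $X$ by $X\wedge2b$ and $Y_i$ by $Y_i\vee t_i$ therefore leaves the $\beta$-tails of $-X$, $Y_1$ and $Y_2$ unchanged. By Lemma \ref{lem:basic}(iii), the worst-case failure probability stays below $\beta$. Lemma \ref{lem:three} now provides $y_i\geq t_i$ such that the numbers
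\[u_i=\PP(Y_i>y_i),\qquad r=\EE\Big(1-\frac{X\wedge2b}{y_1+y_2}\Big)_+\]
have sum less than $\beta$. We have $q_i(u_i)\leq y_i$, and $(y_1+y_2)c(r)\leq\EE[\rho X]$ by \eqref{NP}.
\end{proof}

\begin{thm}\label{thm:port}
Suppose that $0<\alpha^*<1$, and put
\[b=\sum_{i=1}^mq_i(\alpha^*-),\qquad K=\frac{x_0}{c(\alpha^*)}.\]
Assume one of the following conditions:
\begin{itemize}
\item[(a)] $m=2$ and $K\leq2b$;
\item[(b)] for some $\bar u\in(0,1]$, each function $u\mapsto u\,q_i(u)$ is increasing on $(0,\bar u)$, and $\alpha^*K\leq\bar u\,b$.
\end{itemize}
Then the digital option \eqref{Xstar} solves Problem \eqref{P}, and the optimal value is $\alpha^*$.
\end{thm}

\begin{proof}
Either condition implies $b>0$. Suppose that a feasible $X$ has $\Psi(X)<\alpha^*$. Under (a), Lemma \ref{lem:two} with $\beta=\alpha^*$ contradicts \eqref{alpha2}.

Assume (b), and fix $\gamma\in(\Psi(X),\alpha^*)$. We will find a dependence structure with failure probability at least $\gamma$, which is a contradiction. Write $Q=Q_X$ and $t_i=q_i(\alpha^*-)$, and let $s_0$ be the length of $\{s\in(0,\gamma):Q(s)<b\}$. If $s_0=\gamma$, every coupling of the $\gamma$-tails of $-X,Y_1,\dots,Y_m$ has a positive sum, and Lemma \ref{lem:basic}(i) applies. So let $s_0<\gamma$.

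Put $\kappa=Q(\gamma)$. Then $b\leq\kappa\leq K$ by \eqref{NP}. Define
\[u=\frac1\kappa\int_0^\gamma Q(s)\dd s\in(0,\gamma],\qquad r=\gamma-u=\EE(1-X/\kappa)_+ .\]
By \eqref{NP}, $\kappa\leq x_0/c(r)$, and hence $p(\kappa)\geq\alpha^*-r>u$. Lemma \ref{lem:basic}(ii) gives uniform variables $V_1,\dots,V_m$ with $\sum_iq_i(uV_i)>\kappa$ almost surely.

For $s\in(s_0,\gamma)$ let $\lambda_s=\kappa/Q(s)$. Then $1\leq\lambda_s\leq K/b$, so $\lambda_su\leq\bar u$. The monotonicity in (b) gives
\[\sum_iq_i(\lambda_suV_i)\geq\frac1{\lambda_s}\sum_iq_i(uV_i)>Q(s).\]
Consequently the measure
\[\mu=\int_{s_0}^\gamma\operatorname{Law}\big(Q(s),q_1(\lambda_suV_1),\dots,q_m(\lambda_suV_m)\big)\dd s\]
has mass $\gamma-s_0$ and is carried by $\{x<y_1+\dots+y_m\}$. Its first marginal is dominated by the law of $X$. Its $y_i$-marginal is dominated by the law of $Y_i$, because
\[\int_{s_0}^\gamma\frac{\dd s}{\lambda_su}=\frac1{\kappa u}\int_{s_0}^\gamma Q(s)\dd s\leq1 .\]
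Since $\PP(Y_i\geq t_i)\geq\alpha^*>\gamma$, the part of the law of $Y_i$ not used by $\mu$ has mass at least $s_0$ on $[t_i,\infty)$. Couple these parts with the values $Q(s)<b$, $s\in(0,s_0)$. This adds failure mass $s_0$, and Lemma \ref{lem:basic}(i) gives $\Psi(X)\geq\gamma$.
\end{proof}

\begin{coro}\label{cor:port}
Let $m$ be arbitrary, and suppose that each $u\,q_i(u)$ is increasing on $(0,\bar u)$, where $\bar u\in(0,1]$. Then \eqref{Xstar} is optimal whenever $m\,\alpha^*c(0)\leq\bar u\,c(\alpha^*)$. In particular, it is optimal for all sufficiently large $x_0$.
\end{coro}

\begin{proof}
The case $\alpha^*=0$ is trivial. Otherwise the hypothesis forces $\alpha^*<\bar u$. For $0<u<\alpha^*$ we have $p(x_0/c(0))>u$, so the union bound gives
\[\frac{x_0}{c(0)}<\sum_iq_i(u/m)\leq m\sum_iq_i(u).\]
Thus $x_0\leq m\,c(0)\,b$, and condition (b) follows. Finally, $\alpha^*\leq p(x_0/c(0))\to0$ as $x_0\to\infty$.
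\end{proof}

\begin{remark}
Condition (a) does not restrict the shape of the distributions. The quantity $b\,c(\alpha^*)$ is the cost of reaching the constant goal $b$ with probability $1-\alpha^*$, and (a) says that the budget is at most twice this cost. For a continuous, strictly decreasing survival function, the monotonicity in (b) says that $y\,\PP(Y_i>y)$ decreases in the tail. This holds for normal, lognormal, gamma and Weibull laws, for Pareto laws with index above one, and for their translates. When $m\geq3$, formula \eqref{alphaP} still involves the Fr\'echet bound $p$, but this bound no longer involves the decision. If the tail densities are decreasing, it is given by the convolution formula of \citet[Theorem 2]{BLLW}.
\end{remark}

\subsection{When digital options fail}

\begin{prop}\label{prop:port}
Fix the market and $\varepsilon>0$, and define $b$ and $K$ as in Theorem \ref{thm:port}. In each case below there are $x_0$ and positive, finitely valued $Y_1,\dots,Y_m$ for which a feasible payoff with two positive levels is strictly better than every feasible digital option:
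\begin{itemize}
\item[(i)] $m=2$ and $K\leq(2+\varepsilon)b$;
\item[(ii)] $m=3$, $K\leq(1+\varepsilon)b$, and $\max Y_i\leq(1+\varepsilon)\min Y_i$ for each $i$.
\end{itemize}
\end{prop}

\begin{proof}
Let $G\geq k\geq2$ be integers. Let $Z_1,\dots,Z_m$ take values in $\{0,1,\dots,G\}$, each with an atom at $0$, and suppose that:
\begin{itemize}
\item[(Z1)] under one coupling, $\sum_iZ_i\in\{0,G\}$;
\item[(Z2)] under another, $\sum_iZ_i\in\{0,G-1,G\}$, and the value $G-1$ has positive probability;
\item[(Z3)] no sum of possible values of $Z_1,\dots,Z_m$ lies strictly between $G-k$ and $G-1$.
\end{itemize}
Put $p_0=\sum_i\EE Z_i/G$, and let $p_1$ be the probability of a nonzero sum in (Z2). Then $p_1>p_0$. Mixing both couplings with the zero vector preserves (Z1)--(Z3), so $p_1$ can be made as small as we wish.

Take $0<B<(k-2)G+1$, and set
\[Y_i=Z_i+B/m,\qquad \kappa_1=B+G-k,\qquad \kappa_2=B+G-1.\]
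By (Z2), $p(\kappa)\geq p_1$ for $\kappa<\kappa_2$. By (Z1) and Markov's inequality, $p(\kappa)=p_0$ for $\kappa_2\leq\kappa<\kappa_2+1$. Make $p_1$ so small that $(\kappa_2+1)c(p_1)>\kappa_2c(0)$. Choose $r\in(0,p_1-p_0)$ at which $c$ is differentiable, and let $x_0=\kappa_2c(r)$.

Since $\sum_iY_i>0$, a digital option satisfies $\Psi(\kappa\one_A)\geq\min\{1,\PP(A^c)+p(\kappa)\}$. Suppose that it is feasible. If $\kappa<\kappa_2$, then $p(\kappa)\geq p_1$. If $\kappa_2\leq\kappa<\kappa_2+1$, the budget forces $\PP(A^c)\geq r$. If $\kappa\geq\kappa_2+1$, it forces $\PP(A^c)>p_1$. In every case $\Psi\geq r+p_0$, and $\alpha^*=r+p_0$.

The bound on $B$ allows us to choose $a$ with $\kappa_1/(k-1)<a<G-1$. For small $\delta>0$ consider
\[X=\kappa_1\one_{A_{r-\delta}}+(k-1)\one_{A_{r+a\delta}},\]
which takes the values $0$, $\kappa_1$ and $\kappa_2$. Its price is
\[x_0+\delta\,|c'(r)|\big(\kappa_1-(k-1)a\big)+o(\delta)<x_0.\]
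By (Z3),
\[\one_{\{X<\sum_iY_i\}}\leq\frac1G\sum_iZ_i+\one_{\{X=0\}}+\frac1G\one_{\{X=\kappa_1\}}.\]
Therefore $\Psi(X)\leq p_0+r-\delta+(1+a)\delta/G<\alpha^*$.

In this construction $b\geq B$, and $K\to B+G-1$ as $p_1\to0$. For (i), take $G=k=2$, two Bernoulli variables with the same small mean, and $B$ close to $1$. For (ii), take the variables of Lemma \ref{lem:arith} with $k$ large, and $B=(k-2)G$.
\end{proof}

\section{Optimal reinsurance design}\label{sec:re}

\subsection{Model setting}
An insurer has $n$ lines with losses $L_1,\dots,L_n\geq0$, and a real-valued background risk $Y$. The marginal laws are arbitrary and the joint law is unknown. In this section $S_i$ is the survival function of $L_i$, $q_i=q_{L_i}$ and $q_0=q_Y$.

A \emph{program} is a vector $I=(I_1,\dots,I_n)$ of ceded loss functions. Each is absolutely continuous, with $I_i(0)=0$ and $0\leq I_i'\leq1$. The retained loss function is $R_i(x)=x-I_i(x)$. A \emph{layer} is a contract $(x\wedge e-d)_+$ with $0\leq d,e\leq\infty$. This includes stop-loss cover and no cover.

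Line $i$ is priced with a loading $\varrho_i\geq0$ and an increasing distortion function $g_i$, where $g_i(0)=0$ and $g_i(1)=1$. With $h_i=(1+\varrho_i)g_i$, its premium is
\begin{equation}\label{prem}
\pi_i=\int_0^\infty h_i\big(\PP(I_i(L_i)>z)\big)\dd z=\int_0^\infty h_i(S_i(x))I_i'(x)\dd x .
\end{equation}
The second form, familiar from \citet{Assa}, follows from the substitution $z=I_i(x)$. Put $\Pi(I)=\sum_i\pi_i$, and let $w$ be the initial wealth minus the constant goal. The problem is
\begin{equation}\label{R}
\min_I\ \Psi(I):=\Phi\big(Y,R_1(L_1),\dots,R_n(L_n);\,w-\Pi(I)\big).
\end{equation}
For $n=1$ this is the reinsurance problem of \citet{CXZ}.

Suppose that a unit of capital costs $\theta>0$, and that line $i$ may go unprotected with probability $u$. Each unit of loss below $q_i(u)$ must be either ceded or backed by capital. Choosing the cheaper option for each unit costs
\[v_i(u,\theta)=\int_0^{q_i(u)}\min\{\theta,h_i(S_i(x))\}\dd x .\]
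The corresponding contract is the layer
\begin{equation}\label{layer}
I_i^{u,\theta}(x)=\big(x\wedge q_i(u)-d_i(\theta)\big)_+,\qquad d_i(\theta)=\inf\{x\geq0:h_i(S_i(x))\leq\theta\}.
\end{equation}
Outside an event of probability at most $u$, its retained loss is at most $d_i(\theta)\wedge q_i(u)$. Its premium satisfies
\begin{equation}\label{layercost}
\pi_i+\theta\big(d_i(\theta)\wedge q_i(u)\big)=v_i(u,\theta).
\end{equation}
By Fatou's lemma, $v_i$ is jointly lower semicontinuous. Hence the minimum
\[V(s,\theta)=\min\Big\{\sum_{i=1}^nv_i(u_i,\theta):u_i\geq0,\ \sum_{i=1}^nu_i\leq s\Big\},\qquad s\in[0,1),\]
is attained. Our only assumption concerns the price of cover in the tails.

\begin{defn}
For $\beta\in(0,1)$ and $\theta>0$, condition $C(\beta,\theta)$ holds if
\[\sum_{i=1}^nh_i(a_i)\leq\theta\qquad\text{whenever } 0\leq a_i\leq\beta\ \text{ and }\ \sum_{i=1}^na_i\leq2\beta .\]
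\end{defn}

The condition does not involve the loss distributions. For expected value premiums it holds for every $n$ if $2\beta\max_i(1+\varrho_i)\leq\theta$. For any fixed $n$ and any distortions that are continuous at zero, it holds for all small $\beta$.

\subsection{Optimal contracts with background risk}
The next lemma allows us to treat the whole book of business as a single risk.

\begin{lemma}\label{lem:agg}
Fix $\beta\in(0,1)$ and a program $I$, and put $e_i=R_i(q_i(\beta))$. There is a coupling of $L_1,\dots,L_n$ under which $W=\sum_iR_i(L_i)$ satisfies
\[q_W(s)\geq\sum_ie_i\qquad\text{and}\qquad V(s,\theta)\leq\Pi(I)+\theta\,q_W(s)\]
for every $s\in[0,\beta)$ and every $\theta$ such that $C(\beta,\theta)$ holds.
\end{lemma}

\begin{proof}
\emph{Step 1: the coupling.} Let $Z_i\geq0$ have the law of $R_i(q_i(\beta U))-e_i$. Then
\begin{equation}\label{tailZ}
\PP\big(R_i(L_i)>e_i+z\big)=\beta\,\PP(Z_i>z),\qquad z\geq0 .
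\end{equation}
Define $N$, $\tau$ and $T$ from $Z_1,\dots,Z_n$ as in Lemma \ref{lem:slot}, and couple the $Z_i$ as in that lemma. This couples the $\beta$-tails of the $R_i(L_i)$. Use it on an event of probability $\beta$, couple the remaining masses arbitrarily, and draw each $L_i$ from its conditional law given $R_i(L_i)$.

Since $T$ is decreasing, $\PP(W\geq\sum_ie_i+T(u'))\geq\beta u'$ for all $u'\in(0,1)$. Let $u'$ decrease to $u:=s/\beta$. The right continuity of $T$ gives
\begin{equation}\label{qW}
q_W(s)\geq\sum_ie_i+T(u).
\end{equation}
This proves the first claim. For the second we may assume $\tau(u)<\infty$.

\emph{Step 2: comparison with layers.} Write $\min\{\theta,h_i(S_i)\}$ as its product with $I_i'$ plus its product with $R_i'$. Apply \eqref{prem} to the first term and substitute $z=R_i(x)$ in the second. For every $a\in[0,1)$ and $\theta>0$ this gives
\begin{equation}\label{split}
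v_i(a,\theta)\leq\pi_i+\int_0^{R_i(q_i(a))}\min\big\{\theta,h_i\big(\PP(R_i(L_i)>z)\big)\big\}\dd z ,
\end{equation}
where $R_i(\infty)$ is understood as a limit. Now take $u_i=\beta\,\PP(Z_i>\tau(u))$. Then $\sum_iu_i=\beta N(\tau(u))\leq s$. By \eqref{tailZ} and the continuity of $R_i$, we also have $R_i(q_i(u_i))\leq e_i+\tau(u)$. Summing \eqref{split} with $a=u_i$ yields
\begin{equation}\label{sum}
V(s,\theta)\leq\Pi(I)+\theta\sum_ie_i+\int_0^{\tau(u)}\sum_ih_i\big(\beta\,\PP(Z_i>z)\big)\dd z .
\end{equation}

\emph{Step 3: the premium bound.} Let $k\geq1$ be an integer, $a_i\in[0,\beta]$ and $\sum_ia_i\leq(k+1)\beta$. We claim that $\sum_ih_i(a_i)\leq k\theta$. If $\sum_ia_i\leq2\beta$, this follows from $C(\beta,\theta)$. Otherwise some subset of the $a_i$ has its sum in $(\beta,2\beta]$. That subset contributes at most $\theta$, and the others sum to at most $k\beta$. The claim follows by induction on $k$.

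The integrand in \eqref{sum} is therefore at most $\theta\max\{1,\lceil N(z)\rceil-1\}$, and the integral is at most $\theta T(u)$. Together with \eqref{qW}, this proves the second claim.
\end{proof}

Define, with all $u_i\in[0,1)$,
\begin{equation}\label{alphaR}
\alpha^*=\inf\Big\{\sum_{i=0}^nu_i:\ q_0(u_0)+\sum_{i=1}^nv_i(u_i,1)\leq w\Big\}.
\end{equation}
If $\alpha^*<1$, lower semicontinuity provides a minimizer $(u_0^*,\dots,u_n^*)$.

\begin{thm}\label{thm:re}
Suppose that $C(\beta,1)$ holds. Then every program satisfies
\[\Psi(I)\geq\min\{\alpha^*,\beta\}.\]
If $\alpha^*\leq\beta$, and in particular if some program has $\Psi(I)<\beta$, then the layers
\[I_i^*(x)=\big(x\wedge q_i(u_i^*)-d_i(1)\big)_+,\qquad i=1,\dots,n,\]
solve Problem \eqref{R}, and the optimal value is $\alpha^*$.
\end{thm}

\begin{proof}
Let $\alpha=\Psi(I)<\beta$, and take $W$ from Lemma \ref{lem:agg}. Every coupling of $W$ and $Y$ extends to a coupling of $L_1,\dots,L_n,Y$. Hence $\Phi(Y,W;w-\Pi(I))\leq\alpha$. By Lemma \ref{lem:basic}(iv), there are $u_0,s\geq0$ with $u_0+s\leq\alpha$ and
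\[w\geq q_0(u_0)+q_W(s)+\Pi(I)\geq q_0(u_0)+V(s,1).\]
Thus $\alpha^*\leq\alpha$, which proves the lower bound.

Conversely, by \eqref{layercost}, the program $I^*$ reaches the goal whenever $Y\leq q_0(u_0^*)$ and $L_i\leq q_i(u_i^*)$ for all $i$. The union bound gives $\Psi(I^*)\leq\alpha^*$.
\end{proof}

\begin{coro}\label{cor:var}
Suppose that $C(\beta,1)$ holds and $0<\alpha<\beta$. Then, with the supremum over all couplings,
\[\min_I\ \sup\ \mathrm{VaR}_{1-\alpha}\Big(Y+\sum_{i=1}^nR_i(L_i)+\Pi(I)\Big)=\min_{u_0+\dots+u_n\leq\alpha}\Big\{q_0(u_0)+\sum_{i=1}^nv_i(u_i,1)\Big\},\]
and the minimum on the left is attained by layers. For expected value premiums, it suffices that $2\alpha\max_i(1+\varrho_i)<1$.
\end{coro}

\begin{proof}
The worst-case VaR of a program is at most $w$ if and only if $\Psi(I)\leq\alpha$ in Problem \eqref{R}. By Theorem \ref{thm:re}, some program, and then a program of layers, has this property if and only if $\alpha^*\leq\alpha$.
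\end{proof}

\begin{remark}
The right side is an inf-convolution of single-risk costs, similar in form to the risk sharing formula of \citet{ELW}. It comes from the union bound, which is generally not sharp for three or more risks. Theorem \ref{thm:re} shows that it becomes sharp once the contracts are optimized. With $Y=0$, Corollary \ref{cor:var} solves the VaR problem of \citet{FHLX} for distortion premiums, for any $n$ and without their restrictions on marginals and contracts. It does not contain their results, since it requires $C(\beta,1)$.
\end{remark}

\subsection{Joint investment and reinsurance}
The insurer may now also trade in the market of Section \ref{sec:port}. Premiums are paid at time zero, and the constant goal is included in $Y$. The problem is
\begin{equation}\label{Jp}
\min_{X\geq0,\,I}\ \Phi\big(-X,Y,R_1(L_1),\dots,R_n(L_n);0\big)\quad\text{subject to}\quad\EE[\rho X]+\Pi(I)\leq x_0 .
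\end{equation}
In this subsection let
\begin{equation}\label{alphaJ}
\alpha^*=\inf\Big\{r+\sum_{i=0}^nu_i:\ c(r)q_0(u_0)+\sum_{i=1}^nv_i(u_i,c(r))\leq x_0\Big\},
\end{equation}
with all variables in $[0,1)$. As before, there is a minimizer $(r^*,u_0^*,\dots,u_n^*)$ if $\alpha^*<1$.

\begin{thm}\label{thm:joint}
Suppose that $0<\alpha^*<1$ and $q_0(\alpha^*)>0$, and put $\theta=c(\alpha^*)$. Assume that $C(\alpha^*,\theta)$ holds and that
\begin{equation}\label{budget}
x_0\leq2\theta\,q_0(\alpha^*)+\sum_{i=1}^nv_i(\alpha^*,2\theta).
\end{equation}
Then the optimal value of Problem \eqref{Jp} is $\alpha^*$. It is attained by the layers $I_i^{u_i^*,c(r^*)}$ of \eqref{layer} together with the digital option
\[X^*=\Big(q_0(u_0^*)+\sum_{i=1}^nd_i(c(r^*))\wedge q_i(u_i^*)\Big)\one_{A_{r^*}} .\]
\end{thm}

\begin{proof}
We have $X^*\geq0$ because $q_0(u_0^*)\geq q_0(\alpha^*)>0$. The proposed strategy is affordable by \eqref{layercost}, and its failure probability is at most $\alpha^*$ by the union bound.

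Suppose that a feasible pair $(X,I)$ has worst-case failure probability below $\beta:=\alpha^*$. Take $W$ and $e_i$ from Lemma \ref{lem:agg}. Then $\Phi(-X,Y,W;0)<\beta$, and
\[b:=q_0(\beta-)+q_W(\beta-)\geq q_0(\beta)+\sum_ie_i>0.\]
By \eqref{split}, $v_i(\beta,2\theta)\leq\pi_i+2\theta e_i$. So \eqref{budget} gives $\EE[\rho X]\leq x_0-\Pi(I)\leq2\theta b$. Lemma \ref{lem:two}, applied to the two risks $Y$ and $W$, provides $r,u_0,s\geq0$ with $r+u_0+s<\beta$ and
\[c(r)\big(q_0(u_0)+q_W(s)\big)\leq x_0-\Pi(I).\]
Since $c(r)\geq\theta$, condition $C(\beta,c(r))$ holds. Lemma \ref{lem:agg} then gives $c(r)q_0(u_0)+V(s,c(r))\leq x_0$, contrary to \eqref{alphaJ}.
\end{proof}

\subsection{When single layers fail}

\begin{prop}\label{prop:re}
Use expected value premiums with a common loading $\varrho$, and fix $\varepsilon>0$. In each case below there are finitely valued risks and a capital $w$ for which some program is strictly better than every program of layers:
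\begin{itemize}
\item[(i)] two lines and a background risk, with $(1+\varrho)\alpha^*<\frac12+\varepsilon$, where $\alpha^*$ is given by \eqref{alphaR};
\item[(ii)] one line, a background risk and a random goal, with optimal failure probability below $\varepsilon$.
\end{itemize}
\end{prop}

\begin{proof}
Put $\lambda=1+\varrho$, and let $n\in\{1,2\}$ be the number of lines. Choose $0<\delta<p$ such that $p'=p+\delta$ satisfies $\lambda p'<1$. In case (i) require $\frac12<\lambda p<\lambda p'<\frac12+\varepsilon$. In case (ii) require $p'<\varepsilon$. Let $\eta\in(0,\delta)$ be small. Each line takes values in $\{0,1,2,4\}$, with
\[\PP(L_i\geq1)=p',\qquad\PP(L_i\geq2)=p,\qquad\PP(L_i=4)=\eta .\]
Let $Y$ be Bernoulli with mean $\delta$, and let $w=1+n\lambda(p'+2\eta)$. In case (ii), the random part of the goal is Bernoulli with mean $p$ and takes the place of the second retained loss. In case (i), the choice $(u_0,u_1,u_2)=(\delta,p,0)$ is feasible in \eqref{alphaR}, so $\alpha^*\leq p'$.

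Ceding the two intervals $(0,1]$ and $(2,4]$ on each line leaves capital $1$ against three Bernoulli risks. By Markov's inequality, the failure probability is at most $\alpha:=p+\delta/2$.

Suppose that a program of layers also achieves $\alpha$. Write
\[R_i(1)=a_i,\qquad R_i(2)=a_i+1-b_i,\qquad R_i(4)=a_i+1-b_i+\gamma_i ,\]
with $a_i,b_i\in[0,1]$ and $\gamma_i\in[0,2]$. Let $A$, $B$ and $\Gamma$ be the sums of these parameters over the $n$ lines. The capital left after premiums is
\[w'=1+\lambda(Ap'-Bp+\Gamma\eta).\]
Call a line \emph{large} if its loss is at least $2$, and call the random goal large if it equals $1$. Consider a coupling in which the two risks other than $Y$ are both large on an event of probability $p$. On a disjoint event of probability $\delta$, let $Y$ and all lines equal $1$. On the first event the total loss is at least $2+A-B$, and
\[2+A-B-w'\geq1-n(1-\lambda p)-4\lambda\eta>0\]
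for small $\eta$. Since $p+\delta>\alpha$, there is no failure on the second event, so $1+A\leq w'$. This means
\[A(1-\lambda p')+\lambda pB\leq4\lambda\eta .\]
Hence $A$, $B$ and $w'-1$ are $O(\eta)$, uniformly over such programs. In particular $a_1<1$ and $b_1<1$. The first layer therefore starts below $1$ and ends below $2$, which forces $\gamma_1=2$.

For small $\eta$, the event $L_1=4$ now causes failure by itself. So do any two of the three events ``$L_1=2$'', ``the second risk is large'' and ``$Y=1$''. Their probabilities $p-\eta$, $p$ and $\delta$ satisfy the triangle inequalities, so their masses can be matched completely in pairs. The resulting failure probability is at least
\[\eta+\tfrac12(2p-\eta+\delta)=\alpha+\tfrac12\eta,\]
a contradiction.
\end{proof}

\subsection{Examples}
We illustrate Corollary \ref{cor:var}, assuming throughout that its condition holds.

\emph{Distortion premiums.} Let $g_i(s)=\sqrt s$ and $\varrho_i=0.1$, as in the numerical study of \citet{CXZ}. By the Cauchy--Schwarz inequality, $C(\beta,1)$ holds if $1.1\sqrt{2n\beta}\leq1$. At the $99.5\%$ level this covers up to $82$ lines, whatever their distributions.

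\emph{Light tails.} Take expected value premiums, and let each line have a positive, continuous and increasing hazard rate $\mu_i$ on $(0,\infty)$. For $0<u\leq\alpha$,
\[\frac{\partial v_i}{\partial u}(u,1)=-\frac{1+\varrho_i}{\mu_i(q_i(u))},\]
so $v_i(\cdot,1)$ is concave on $[0,\alpha]$. The minimum defining $V(s,1)$ is then attained at a vertex of the simplex. Thus there is an optimal program in which all lines except at most one have unlimited stop-loss cover.

\emph{Heavy tails.} Let $S_i(x)=(\sigma_i/(\sigma_i+x))^\gamma$ with $\gamma>1$, and take expected value premiums with a common factor $\lambda=1+\varrho$. Direct integration and H\"older's inequality give, for $s\leq\alpha$,
\[V(s,1)=\Big(\frac{\gamma\lambda^{1/\gamma}}{\gamma-1}-1\Big)\sum_i\sigma_i-\frac{\lambda}{\gamma-1}\Big(\sum_i\sigma_i^\gamma\Big)^{1/\gamma}s^{1-1/\gamma},\]
attained with $u_i$ proportional to $\sigma_i^\gamma$. Line $i$ is covered from $\sigma_i(\lambda^{1/\gamma}-1)$ up to $(\sum_j\sigma_j^\gamma/s)^{1/\gamma}-\sigma_i$. For any $n$ and any background risk, only the scalar problem $\min_{0\leq s\leq\alpha}\{V(s,1)+q_0(\alpha-s)\}$ remains.

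\section{Conclusion}\label{sec:con}
The finding of \citet{CXZ}, that dependence uncertainty preserves the form of the solution, extends well beyond two risks but is not universal. Single layers remain optimal for any number of lines and one background risk, under a bound on tail premiums. Digital options remain optimal with a random goal under a budget bound, and with many background risks under a tail condition and a budget bound. None of these results requires the worst case of a general decision to be computed.

Our counterexamples are discrete, and we have not described the optimal decisions where the conditions fail. In particular, it remains open whether single layers are optimal against several background risks with regular densities.

\appendix
\section{Fr\'echet problems}
The first lemma collects standard facts. Part (iv) is due to \citet{Makarov} and \citet{Rusch}. We include proofs because atoms are allowed.

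\begin{lemma}\label{lem:basic}
Write $\Phi=\Phi(Z_1,\dots,Z_k;w)$.
\begin{itemize}
\item[(i)] Suppose that a measure of mass $\gamma$ on $\{\sum_iz_i>w\}$ has marginals dominated by the laws of the $Z_i$. Then $\Phi\geq\gamma$. This applies if the $\gamma$-tails can be coupled with sum greater than $w$.
\item[(ii)] If $0<\gamma<\Phi$, there are uniform variables $V_i$ with $\sum_iq_{Z_i}(\gamma V_i)>w$ almost surely.
\item[(iii)] If $\Phi<\beta\leq1$ and each $Z_i'$ has the same $\beta$-tail as $Z_i$, then $\Phi(Z_1',\dots,Z_k';w)<\beta$.
\item[(iv)] Let $k=2$ and $\alpha\in[0,1)$. Then $\Phi\leq\alpha$ if and only if $q_{Z_1}(u_1)+q_{Z_2}(u_2)\leq w$ for some $u_1,u_2\geq0$ with $u_1+u_2\leq\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), complete the measure by any coupling of the unused masses.

For (ii), take a coupling in which $\{\sum_iZ_i>w\}$ has probability greater than $\gamma$, and condition on this event. The conditional survival function of $Z_i$ is at most $\min\{1,\PP(Z_i>z)/\gamma\}$, which is that of the $\gamma$-tail. Write each coordinate as a quantile transform of a uniform variable $V_i$ and increase it to $q_{Z_i}(\gamma V_i)$.

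For (iii), fix $\gamma\in(\Phi,\beta)$. If the value for the $Z_i'$ exceeded $\gamma$, then (ii) and (i) would give $\Phi\geq\gamma$.

In (iv), sufficiency is the union bound. For necessity let $\gamma\in(\alpha,1)$. By (i), the sum $q_{Z_1}(\gamma U)+q_{Z_2}(\gamma-\gamma U)$ is not almost surely greater than $w$. So $q_{Z_1}(s)+q_{Z_2}(\gamma-s)\leq w$ for some $s\in(0,\gamma)$. Let $\gamma\downarrow\alpha$, pass to a subsequence along which $s$ converges, and use lower semicontinuity.
\end{proof}

The next lemma is a continuous version of the slot rounding of \citet{ST}. The pooled mass of the risks is sorted into $n$ slots of mass one, and every outcome uses each slot once.

\begin{lemma}\label{lem:slot}
For $Z_1,\dots,Z_n\geq0$ put $N(z)=\sum_i\PP(Z_i>z)$ and $\tau(s)=\inf\{z\geq0:N(z)\leq s\}$. For $u\in[0,1)$ let
\[T(u)=\tau(u)+\sum_{j=2}^n\tau(j)=\int_0^{\tau(u)}\max\{1,\lceil N(z)\rceil-1\}\dd z .\]
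Then $T$ is decreasing and right continuous. There are a coupling of the $Z_i$ and a uniform variable $U$ such that $\sum_iZ_i\geq T(U)$ almost surely.
\end{lemma}

\begin{proof}
For $z\geq0$ we have $\tau(s)>z$ if and only if $N(z)>s$. This proves the integral formula and the properties of $T$. It also shows that $\tau$ maps Lebesgue measure on $(0,n)$ to the sum $\nu$ of the laws of the $Z_i$.

Let $\phi_i$ be the density of the law of $Z_i$ with respect to $\nu$, and put $\omega_i=\phi_i\circ\tau$. Then $\omega_i$ is a probability density on $(0,n)$, its image under $\tau$ is the law of $Z_i$, and $\sum_i\omega_i=1$ almost everywhere. The matrix $a_{ij}=\int_{j-1}^j\omega_i(s)\dd s$ is therefore doubly stochastic. By the Birkhoff--von Neumann theorem, there is a random permutation $\sigma$ with $\PP(\sigma(i)=j)=a_{ij}$.

Given $\sigma$, draw $V_i$ from $(\sigma(i)-1,\sigma(i))$ with density $\omega_i/a_{i\sigma(i)}$. Unconditionally $V_i$ has density $\omega_i$, so we may take $Z_i=\tau(V_i)$. Exactly one $V_i$ lies in each interval $(j-1,j)$. The one in $(0,1)$ has density $\sum_i\omega_i=1$, and we call it $U$. For $j\geq2$, the one in $(j-1,j)$ contributes at least $\tau(j)$.
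\end{proof}

\section{An arithmetic construction}

\begin{lemma}\label{lem:arith}
For every integer $k\geq3$ and $G=3k(k+1)$, there are $Z_1,Z_2,Z_3$ with values in $\{0,\dots,G\}$, each with an atom at $0$, that satisfy (Z1)--(Z3) in the proof of Proposition \ref{prop:port}.
\end{lemma}

\begin{proof}
Let $H=k(k+1)$, so that $G=3H$, and let
\[\mathcal A=\{j(k+1):0\leq j\leq k\}\cup\{2H+jk:0\leq j\leq k+1\}.\]
For $a,a'\in\mathcal A$ and $z\in\{0,k,H\}$, write $\langle a,a',z\rangle$ for the triple $(a,G-a',z)$. Its sum is $G-(a'-a-z)$. No difference $a'-a$ lies in $(0,k)$, in $(k+1,2k)$ or in $(H,H+k)$. Hence no such sum lies strictly between $G-k$ and $G-1$, which gives (Z3).

We form two lists of triples. The first consists of
\begin{itemize}
\item one copy of $\langle0,G,0\rangle=(0,0,0)$;
\item $3k$ copies of $\langle2H+(j-1)k,\,2H+jk,\,k\rangle$ for each $j=1,\dots,k+1$;
\item $3k+2$ copies of $\langle0,H,H\rangle$.
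\end{itemize}
Its sums are $0$ and $G$. The second consists of
\begin{itemize}
\item $3k+3$ copies of $\langle(j-1)(k+1),\,j(k+1),\,k\rangle$ for each $j=1,\dots,k$;
\item one copy of $\langle H,2H,H\rangle$;
\item $3k+1$ copies of $\langle2H,G,H\rangle$.
\end{itemize}
Its sums are $G-1$ and $G$.

In each list, $z=k$ occurs $3k(k+1)$ times and $z=H$ occurs $3k+2$ times. Let $\delta_a$ denote the unit mass at $a$. For each list, the sum of $\delta_a-\delta_{a'}$ over its entries equals
\[(3k+3)\delta_0-(3k+2)\delta_H+3k\,\delta_{2H}-(3k+1)\delta_G .\]
Add triples $\langle a,a,0\rangle$, which have sum $G$, to the two lists until their first coordinates agree as multisets. By the identity just noted, the second coordinates then agree as well. The lists now have the same length, so the third coordinates also agree. Choosing an entry uniformly from either list gives two couplings of the same three marginals. The first satisfies (Z1) and the second satisfies (Z2).
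\end{proof}

\end{document}
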